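\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Linear Readout of Curved Intensity Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Changing the intensity of a stimulus moves a neural population along a line segment only if all neurons follow the same tuning curve. How much perceptron capacity survives when they do not? We keep the endpoints of random Gaussian segments of extent $R$ and let each neuron travel between them along its own monotone curve, chosen independently of the endpoints. For step tuning with distinct thresholds we prove an exact capacity formula at every nonnegative margin. It does not depend on the order in which the neurons switch, and it is the exact worst case over all families of non-crossing tuning curves. At zero margin it has a closed form, which decays as $1/(2\ln R)$, whereas the capacity of straight segments tends to $2/3$. If the monotone curves may cross, the worst case at zero margin is of order $1/R$.
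\end{abstract}

\maketitle

A sensory system must report the identity of an object over a wide range of contrasts, sound levels or concentrations. Chung, Lee and Sompolinsky modeled the responses to such a range as a line segment and calculated how many random segments a perceptron can classify \cite{CLS16}. At zero margin their capacity falls from $2$ objects per neuron for points to $2/3$ for unbounded lines, so invariance to intensity costs at most a factor of three. Real neurons, however, saturate, and they do so at different intensities \cite{AH82}. Even when every response is monotone, the population traces a curve whose convex hull can have as many dimensions as there are neurons. It is not evident that an extensive number of such curves can be classified at all.

Gardner's theory of the perceptron \cite{Gardner} has been extended to general randomly oriented manifolds \cite{CLS18} and to correlated ones \cite{WSC}. Rigorous counterparts rest on Gaussian comparison \cite{Gordon,Stojnic} and on the statistical dimension of convex cones \cite{ALMT}. These results assume rotational symmetry in the space of neurons, which individual tuning curves destroy. A comparison theorem for several blocks of Gaussian rows with different covariances is known \cite{Akhtiamov}, but here each pair of a neuron and an object may have its own covariance. In this work we obtain capacity results that hold for every assignment of tuning curves in a given class. We solve the case of step tuning exactly, show that it is extremal when tuning curves do not cross, and determine the order of the worst case when they do.

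\paragraph*{Bent segments:}

We consider $P$ objects and $N$ neurons, with responses
\begin{equation}
r_i^\mu(s)=x_i^\mu+R\,u_i^\mu\,\sigma_i^\mu(s),\qquad -1\le s\le 1. \label{model}
\end{equation}
The $x_i^\mu$ and $u_i^\mu$ are independent standard Gaussians. Each \emph{tuning curve} $\sigma_i^\mu$ is nondecreasing, with $\sigma_i^\mu(\pm1)=\pm1$. The tuning curves and the labels $y^\mu=\pm1$ are independent of the Gaussians and otherwise arbitrary, so we treat them as fixed. They may change with $N$. The choice $\sigma_i^\mu(s)=s$ gives the segments of Ref.~\cite{CLS16}, and every other choice has the same endpoints.

The manifolds are \emph{separable} with margin $\kappa\ge0$ if some $\mathbf w\neq0$ satisfies $y^\mu\mathbf w\cdot\mathbf r^\mu(s)\ge\kappa\|\mathbf w\|$ for all $\mu$ and $s$. We let $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$, at fixed $\kappa$ and $R>0$. All statements about separability hold with probability tending to one. We write $\alpha_1(\kappa,R)$ for the capacity of straight segments, given by Eq.~(3) of Ref.~\cite{CLS16}. In particular, $\alpha_1^{-1}(0,R)=\frac12+\frac2\pi\arctan R$.

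Some restriction such as monotonicity is needed. If $(\sigma_i^\mu(s))_i$ could visit all $2^N$ corners of the cube, a solution would obey $y^\mu\mathbf w\cdot\mathbf x^\mu\ge R\sum_i|w_iu_i^\mu|$. Summing over $\mu$ gives a contradiction at every $\alpha>0$, because with high probability $|\sum_\mu y^\mu x_i^\mu|<R\sum_\mu|u_i^\mu|$ for all $i$.

\paragraph*{Mean-field criterion:}

When neurons are not equivalent, a readout can favor some of them. We describe this by a \emph{profile} $q_i\ge0$, $\sum_iq_i=1$, which represents the share of $\|\mathbf w\|^2$ carried by neuron $i$. For $K\subset[-1,1]^N$ define the load
\begin{equation}
\delta(K,q)=\E\sup_{a\ge0,\ f\in a\conv K}\Big[2a(\kappa+t_0)-a^2+\sum_{i=1}^N\big(2R\sqrt{q_i}\,t_i\cdot f_i-R^2q_i|f_i|^2\big)\Big], \label{load}
\end{equation}
where $t_0,\dots,t_N$ are independent standard Gaussians. This is the usual mean-field inverse capacity \cite{CLS18} of the shape $RK$, with lengths measured in the metric $q$. It increases with $\conv K$. The shape of object $\mu$ is $K^\mu=\{(\sigma_i^\mu(s))_i:-1\le s\le1\}$. The following criterion is proved in the supplementary materials (SM).

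\begin{proposition}\label{crit}
(a) If $\delta(K^\mu,q)\le d$ for all $N,\mu,q$, and $\alpha d<1$, the manifolds are separable.

(b) Suppose that for every $\ell$ there is an $n$ with the following property. For all large $N$, each $K^\mu$ has a subset $K_0^\mu$ of at most $n$ points such that $\delta(K_0^\mu,q)\ge d$ whenever $\max_iq_i\le\ell/N$. If $\alpha d>1$, the manifolds are not separable.
\end{proposition}

The two endpoints $\pm(1,\dots,1)$ have load $\alpha_1^{-1}(\kappa,R)$ for every $q$. Hence no tuning is separable above $\alpha_1$, and bending never helps. The two parts of the criterion meet when the load is insensitive to the profile. Besides the straight segment, there is a second natural curve with this property.

\paragraph*{Staircases:}

Let $\sigma_i^\mu$ jump from $-1$ to $1$ at a threshold $\theta_i^\mu\in(-1,1)$, with the $N$ thresholds of each object distinct. The neurons then switch one at a time, and the convex hull is an $N$-dimensional simplex. The order of switching may be common to all objects, independent between them, or related in any other way.

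For a standard Brownian motion $W$ and $b\ge0$, put
\begin{equation}
M(b)=\max_{0\le\tau\le1}\,[W(\tau)-b\tau]+\max_{0\le\tau\le1}\,[W(\tau)-W(1)-b(1-\tau)]. \label{M}
\end{equation}
Its density at $v>0$ is (SM)
\begin{equation}
2v(v+2b)\,\varphi(v+b)+4b^2v\,e^{-2bv}\,\Phi(b-v), \label{density}
\end{equation}
where $\varphi$ and $\Phi$ are the standard Gaussian density and distribution function.

\begin{theorem}\label{stair}
For every $\kappa\ge0$ and every choice of switching orders, staircases are separable if $\alpha<\alpha_*(\kappa,R)$ and not separable if $\alpha>\alpha_*(\kappa,R)$, where
\begin{equation}
\alpha_*^{-1}(\kappa,R)=2\int_0^\infty\E\big(\kappa+t_0-a+R\,M(Ra)\big)_+\,da \label{cap}
\end{equation}
and $t_0$ is independent of $W$. At zero margin,
\begin{equation}
\alpha_*^{-1}(0,R)=\frac12+\frac2\pi\arctan R+\frac2\pi\int_0^R\frac{\arctan v}{v}\,dv+\frac12\ln(1+R^2)+\frac{R^2}{2(1+R^2)}. \label{closed}
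\end{equation}
\end{theorem}

To derive Eq.~\eqref{cap}, list the neurons of one object in their order of switching and give them consecutive subintervals of $[0,1]$ of lengths $q_i$. The convex hull of $K^\mu$ is $\{1\ge f_1\ge\dots\ge f_N\ge-1\}$. The vector $Rf$ in Eq.~\eqref{load} thus becomes a nonincreasing step function $F$ with $|F|\le Ra$, and
\begin{equation}
\delta(K^\mu,q)=\E\sup_{a,F}\Big[2a(\kappa+t_0)-a^2+2\int_0^1F\,dW-\int_0^1F^2\,d\tau\Big]. \label{brown}
\end{equation}
The profile and the order enter only through the grid of times at which $F$ may jump. Reweighting the neurons amounts to a change of time for the Brownian motion.

Let $\delta_*$ be the value of Eq.~\eqref{brown} when jumps are allowed anywhere. Then $\delta(K^\mu,q)\le\delta_*$ for all $q$. Conversely, along any sequence of grids with vanishing mesh, Eq.~\eqref{brown} tends to $\delta_*$. This follows from Fatou's lemma, because the supremum is nonnegative and the objective is continuous in the jump times. Now retain only the $m+1$ points at which $\lfloor kN/m\rfloor$ neurons have switched, $0\le k\le m$. If $\max_iq_i\le\ell/N$ and $N\ge m$, their grid has mesh at most $2\ell/m$. Proposition~\ref{crit}(b) therefore applies to every $d<\delta_*$, and the threshold is $1/\delta_*$.

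It remains to evaluate $\delta_*$, which is a problem of bounded isotonic regression. We use the classical decomposition into level sets. If $\tau_c$ is the length of $\{F>c\}$, then
\[
2\int F\,dW-\int F^2d\tau=2\int_0^{Ra}\big[W(\tau_b)-b\tau_b+W(\tau_{-b})-W(1)-b(1-\tau_{-b})\big]\,db .
\]
The integrand is at most $M(b)$, with equality when $\tau_c$ is the first maximizer of $W(\tau)-c\tau$. These maximizers are nonincreasing in $c$, so step functions approach the bound. The supremum over $F$ is therefore $2\int_0^{Ra}M(b)\,db$. The remaining function of $a$ vanishes at zero and has the decreasing derivative $2[\kappa+t_0-a+RM(Ra)]$. Its maximum is the integral of the positive part of this derivative, which gives Eq.~\eqref{cap}. The integration leading to Eq.~\eqref{closed} is in the SM.

The first two terms of Eq.~\eqref{closed} are the inverse capacity of straight segments, and the other three are the price of bending. For short curves,
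\[
\alpha_*^{-1}(0,R)=\tfrac12+\tfrac4\pi R+R^2+O(R^3),
\]
so to first order a staircase costs as much as a segment of twice the length. It also costs as much as a three-dimensional ball of radius $R$: the density \eqref{density} at $b=0$ is that of $\chi_3$, in agreement with Pitman's theorem \cite{Pitman}. At $R=1$, where straight segments have capacity $1$,
\[
\alpha_*(0,1)=\Big(\frac54+\frac{2G}{\pi}+\frac{\ln2}{2}\Big)^{-1}\approx0.459,
\]
with $G$ Catalan's constant. For long curves, $\alpha_*^{-1}(0,R)=2\ln R+2+o(1)$. The plateau at $2/3$ is lost, but only logarithmically.

Up to scale and translation, the limiting hull is the Brownian motion body, whose Euclidean intrinsic volumes were found by Gao and Vitale \cite{GV}. The closest conic result we know is that of Kabluchko \cite{Kab}, who determined the conic intrinsic volumes of cones over Brownian bodies by identifying them with Ornstein--Uhlenbeck spiral cones. The axis of our cone passes through the midpoint of the chord, so its generators have triangular rather than exponential correlations.

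\paragraph*{Ranked tuning curves:}

We call the tuning \emph{ranked} if the curves of each object do not cross. That is, for each $\mu$ the neurons can be numbered so that $\sigma_1^\mu(s)\ge\dots\ge\sigma_N^\mu(s)$ for all $s$. An example is the contrast response $c^p/(c^p+c_i^p)$ \cite{AH82}, with a common exponent and arbitrary half-saturation contrasts $c_i$. Rescaled to run from $0$ to $1$ over a range $v=c^p\in[v_-,v_+]$, it equals
\[
\frac{v-v_-}{v_+-v_-}\cdot\frac{v_++c_i^p}{v+c_i^p},
\]
which is nonincreasing in $c_i$.

\begin{theorem}\label{ranked}
For every $\kappa\ge0$, manifolds with any ranked tuning are separable if $\alpha<\alpha_*(\kappa,R)$ and not separable if $\alpha>\alpha_1(\kappa,R)$. Staircases attain the first bound and straight segments attain the second.
\end{theorem}

Indeed, a ranked curve lies in the simplex $\{1\ge f_1\ge\dots\ge f_N\ge-1\}$. Its load is thus at most $\delta_*$ for every profile, and Proposition~\ref{crit}(a) applies. The other assertions follow from Theorem~\ref{stair} and the load of the endpoints.

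\paragraph*{$D$ features:}

Suppose that $D$ features contribute additively,
\begin{equation}
r_i^\mu(\vec s)=x_i^\mu+R\sum_{j=1}^Du_{ij}^\mu\,\sigma_{ij}^\mu(s_j),\qquad\vec s\in[-1,1]^D, \label{modelD}
\end{equation}
with $D$ fixed and all Gaussians independent. This is a bent $L_\infty$ ball. In Eq.~\eqref{load}, $f_i$ and $t_i$ become $D$-dimensional vectors for $i\ge1$, and the SM proves Proposition~\ref{crit} in this generality. At fixed $a$ the features are optimized separately. The argument above then shows that step tuning, with distinct thresholds in arbitrary orders, has inverse capacity
\begin{equation}
\alpha_{*,D}^{-1}(\kappa,R)=2\int_0^\infty\E\Big(\kappa+t_0-a+R\sum_{j=1}^DM_j(Ra)\Big)_+da, \label{capD}
\end{equation}
where the $M_j$ are independent copies of $M$. This is again the worst case when the tuning to each feature is ranked. Uniformly for $DR^2\ge1$ we find (SM)
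\begin{equation}
\alpha_{*,D}^{-1}(0,R)=D\ln(DR^2)+O(D). \label{largeD}
\end{equation}
By comparison, a flat $D$-dimensional manifold has inverse capacity at most $D+\frac12$ at zero margin \cite{CLS16}.

\paragraph*{Crossing tuning curves:}

We return to $D=1$. A staircase stays as far from its center as any monotone curve can, so one might expect it to be the worst of them all. At zero margin this holds to second order for short curves, but it fails badly for long ones.

\begin{theorem}\label{cross}
Let $\kappa=0$. Manifolds with any monotone tuning are separable if $\alpha<1/d(R)$, where
\begin{equation}
d(R)=\frac12+\sum_{k\ge1}\min\Big\{1,\frac{R^k}{\Gamma(1+k/2)^2}\Big\}\le1+2eR. \label{dR}
\end{equation}
For the dead-zone tuning $\sigma_i^\mu(s)=\operatorname{sgn}(s)\,\mathbf 1\{|s|\ge\theta_i^\mu\}$, with the thresholds $\theta_i^\mu\in(0,1)$ of each object distinct, they are not separable if $\alpha>4/R$.
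\end{theorem}

The proof is in the SM. For small $R$ we have $d(R)=\alpha_*^{-1}(0,R)+O(R^3)$. For large $R$ the worst capacity is of order $1/R$. The dead-zone curve is harmful because it departs from its chord in opposite directions on its two halves. Its convex hull then contains a unit ball around the center, of dimension about $R/2$.

\paragraph*{Discussion:}

For random Gaussian endpoints, monotonicity of single neurons is enough to guarantee an extensive readout capacity, however many dimensions the intensity manifolds span. The size of the guarantee depends on how the tuning curves relate to one another. At zero margin and large $R$, the number of neurons needed per object tends to $3/2$ if the curves coincide. It grows as $2\ln R$ in the worst ranked case, and linearly in $R$ in the worst monotone case. Whether normalized tuning curves cross can be read from single-neuron recordings, without estimating a high-dimensional convex hull.

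We have not determined the best constant in the $1/R$ law, nor the exact capacity of ranked families between the two extremes. The proofs also use Gaussian endpoints that are independent of the tuning. Correlations between a neuron's threshold and its response amplitude remain to be studied.

\section*{Supplementary Materials}

\subsection*{S1. A comparison lemma}

We work with Eq.~\eqref{modelD}, absorb the labels into the Gaussians, and set $H=1+DR^2$. Choose $n$ points in the closed convex hull of each $K^\mu$, with coordinates $\sigma_{ik}^\mu\in[-1,1]^D$, $k\le n$. The responses $r_{ik}^\mu=x_i^\mu+R\,u_i^\mu\cdot\sigma_{ik}^\mu$ are independent for different pairs $(i,\mu)$. Their covariances $c_{ikl}^\mu=1+R^2\sigma_{ik}^\mu\cdot\sigma_{il}^\mu$ satisfy $|c_{ikl}^\mu|\le H$. For multipliers $\lambda_k^\mu\ge0$, put $a_\mu=\sum_k\lambda_k^\mu$ and
\[
X(w,\lambda)=\frac1{\sqrt N}\sum_{i,\mu,k}w_i\lambda_k^\mu r_{ik}^\mu,\qquad
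p_i(\lambda,\lambda')=\frac1N\sum_{\mu,k,l}c_{ikl}^\mu\lambda_k^\mu\lambda_l'^\mu,\qquad
\Sigma_{kl}^\mu(w)=\frac1N\sum_ic_{ikl}^\mu w_i^2 .
\]
Write $p_i(\lambda)=p_i(\lambda,\lambda)$. The covariance of $X$ is $\sum_iw_iw_i'p_i(\lambda,\lambda')$, and
\begin{equation}
\sum_iw_i^2p_i(\lambda,\lambda')=\sum_{\mu,k,l}\Sigma_{kl}^\mu(w)\lambda_k^\mu\lambda_l'^\mu,\qquad
\frac{\|a\|^2}N\le p_i(\lambda)\le H\frac{\|a\|^2}N. \label{ident}
\end{equation}
The following version of Gordon's inequality \cite{Gordon} tolerates errors in the covariances. The smoothing argument follows Chatterjee's treatment of the Sudakov--Fernique inequality \cite{Chatterjee}.

\begin{lemma}\label{gordon}
Let $A$ and $B$ be nonempty deterministic sets of weights and multipliers, of norm at most $C\sqrt N$. Let $\bar w\in A$ and $0\le\bar p_i\le C$. Suppose that for all $w,w'\in A$ and $\lambda,\lambda'\in B$,
\begin{equation}
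\Big|\sum_i(w_i^2-\bar w_i^2)\,p_i(\lambda,\lambda')\Big|\le\epsilon N,\qquad
\Big|\sum_iw_iw_i'\,(p_i(\lambda)-\bar p_i)\Big|\le\epsilon N. \label{hyp}
\end{equation}
Let $Y(w,\lambda)=X'(\bar w,\lambda)+\sum_i\sqrt{\bar p_i}\,g_iw_i$, where $X'$ is a copy of $X$ and the $g_i$ are standard Gaussians, all independent. Let $\psi=\pm\kappa\sum_\mu a_\mu$. Then
\[
\E\inf\sup\,(X+\psi)\ge\E\inf\sup\,(Y+\psi)-\omega(\epsilon)N,
\]
both for $\inf_A\sup_B$ and for $\inf_B\sup_A$. Here $\omega(\epsilon)\to0$ as $\epsilon\to0$, and $\omega$ depends only on $C,n,H,\alpha,\kappa$.
\end{lemma}

\emph{Proof.} For each $k$ the matrix $(r_{ik}^\mu)_{i,\mu}$ has independent centered Gaussian entries of bounded variance, so its expected operator norm is $O(\sqrt N)$. Replacing $A$ and $B$ by $\zeta\sqrt N$-nets therefore changes both expectations by $O(\zeta N)$. The nets have logarithmic size $O_\zeta(N)$. Define
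\[
\Delta=\operatorname{Cov}X-\operatorname{Cov}Y+\sum_i\bar w_i^2\bar p_i=\sum_i(\bar w_i^2-w_iw_i')\big(\bar p_i-p_i(\lambda,\lambda')\big).
\]
By Eq.~\eqref{hyp}, this is within $4\epsilon N$ of
\[
\Delta_0=\sum_i\Big(\frac{w_i^2+w_i'^2}2-w_iw_i'\Big)\Big(\frac{p_i(\lambda)+p_i(\lambda')}2-p_i(\lambda,\lambda')\Big).
\]
Each $p_i$ is a positive semidefinite form, so $\Delta_0\ge0$. Also $\Delta_0=0$ if $w=w'$ or $\lambda=\lambda'$.

Let $b$ index the minimizing variable and $c$ the maximizing one. The function $\mathcal F(z)=-\beta^{-1}\ln\sum_b(\sum_ce^{\beta z_{bc}})^{-1}$ is within $O_\zeta(N/\beta)$ of $\min_b\max_cz_{bc}$. Its gradient is a probability distribution on pairs $(b,c)$. Gaussian integration by parts gives
\[
\frac d{dt}\E\,\mathcal F\big(\sqrt t\,X+\sqrt{1-t}\,Y+\psi\big)=\frac\beta2\,\E\big[\Delta(1,1)-2\Delta(1,2)+\Delta(1,3)\big].
\]
Here $1$ and $3$ are independent samples from that distribution, and $2$ is obtained from $1$ by keeping $b$ and resampling $c$. The constant in $\Delta$ cancels. The derivative is thus at least $-8\beta\epsilon N$. With $\beta=\epsilon^{-1/2}$ the total error is $O(\zeta N)+O_\zeta(\sqrt\epsilon N)$, and $\zeta$ is arbitrary. $\square$

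We apply the lemma on polynomially many cells, using two standard facts. First, the convex hull of $m$ vectors of norm at most $b$ is covered by $m^{\lceil b^2/\epsilon^2\rceil}$ balls of radius $\epsilon$ (Maurey's lemma \cite{Pisier}). Second, $X$ has variance $O(N)$ on $A\times B$. By Gaussian concentration, $\inf\sup(X+\psi)$ deviates from its mean by a fixed multiple of $N$ with exponentially small probability. A union bound over the cells is therefore allowed.

We also need a description of the load. Given a profile $q$, let
\[
T^\mu(\lambda^\mu)=\sum_{i,k}\sqrt{q_i}\,\lambda_k^\mu r_{ik}'^\mu,
\]
where $r'$ is the array underlying $X'$. Denote its variance by $\|\lambda^\mu\|_q^2$. Then $a_\mu\le\|\lambda^\mu\|_q$ and $\sum_\mu\|\lambda^\mu\|_q^2=N\sum_iq_ip_i(\lambda)$. For either sign, the load of the chosen points is the mean of
\[
J_\mu^\pm=\max_{\lambda^\mu\ge0}\big[2\big(\kappa a_\mu\pm T^\mu(\lambda^\mu)\big)-\|\lambda^\mu\|_q^2\big].
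\]
Optimizing the scale of $\lambda^\mu$ shows that
\begin{equation}
\kappa a_\mu\pm T^\mu(\lambda^\mu)\le\sqrt{J_\mu^\pm}\,\|\lambda^\mu\|_q, \label{CS}
\end{equation}
and that at a maximizer both sides equal $\|\lambda^\mu\|_q^2=J_\mu^\pm$. Finally, $\sqrt{J_\mu^\pm}$ is at most $\kappa$ plus the norm of a standard Gaussian vector of dimension at most $n$.

\subsection*{S2. Proof of Proposition \ref{crit}(a)}

Let $\tilde g$ be a standard Gaussian $g$ clipped to $[-L_0,L_0]$, and let $\rho^2=\E\tilde g^2<1$. Then $\E g\tilde g\ge\rho^2$. Choose $L_0$ so large that
\[
4c_0:=\rho^2-\rho\sqrt{\alpha d}-\kappa(1-\rho)\sqrt\alpha>0,
\]
and put $L=L_0\sqrt H$.

\emph{Reduction to finitely many points.} Fix an object and a feature, and drop their indices. Parametrize the curve by $\tau=\frac1{2N}\sum_i(1+\sigma_i)$, after taking its closure and filling its jumps with straight pieces. The closed convex hull is unchanged, and monotonicity gives $\sum_i|\sigma_i(\tau)-\sigma_i(\tau')|=2N|\tau-\tau'|$. For $w\in[-L,L]^N$, the process $V(\tau)=N^{-1/2}\sum_iw_iu_i\sigma_i(\tau)$ therefore satisfies
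\[
\E\big(V(\tau)-V(\tau')\big)^2\le4L^2|\tau-\tau'|.
\]
Let $\Omega_\mu(w)$ be its largest absolute increment over $|\tau-\tau'|\le1/m$. Dudley's bound and Gaussian concentration give $\E\Omega_\mu^2=O(L^2\ln m/m)$. The Euclidean norm of $(\Omega_\mu(w))_\mu$ is convex in $w$ and is $2L/\sqrt m$-Lipschitz in the Gaussians $u$. A union bound over the $2^N$ corners of $[-L,L]^N$ shows that, with high probability, this norm is $O(L\sqrt{N\ln m/m})$ on the whole cube.

Extend $X$ to multipliers supported on arbitrary finite sets of points of the manifolds, normalized by $\|a\|^2=N$. Rounding all parameters to multiples of $1/m$ changes $X$ by $O(DRLN\sqrt{\ln m/m})$, uniformly on the cube. Fix $m$ so that this is at most $c_0N$, and use the $n=(m+1)^D$ grid points of each object.

\emph{Choice of a profile.} When $\|a\|^2=N$, the vector $(p_i(\lambda))_i$ is a convex combination of the $Pn^2$ vectors $(c_{ikl}^\mu)_i$. By Maurey's lemma, these multipliers split into $N^{O(1)}$ cells on each of which $p(\lambda)$ varies by at most $\epsilon\sqrt N$ in Euclidean norm. Fix a cell $B$ and let $\bar p\in[1,H]^N$ be the value of $p$ at one of its points. Put
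\[
Z=\frac1N\sum_i\frac1{\bar p_i}\in[1/H,1],\qquad q_i=\frac1{NZ\bar p_i},\qquad\bar w_i=\rho\sqrt{Nq_i}.
\]
Let $A$ be the set of $w\in[-L,L]^N$ with $\|w\|^2\le N$ and $|\Sigma_{kl}^\mu(w)-\Sigma_{kl}^\mu(\bar w)|\le\epsilon$ for all $\mu,k,l$. Then $\bar w\in A$. By Eq.~\eqref{ident} and the Cauchy--Schwarz inequality, Eq.~\eqref{hyp} holds with $O(\epsilon)$ in place of $\epsilon$.

\emph{The comparison problem.} The vector $w_i=\sqrt{Nq_i}\,\tilde g_i$ lies in $A$ with probability $1-o(1)$, by Hoeffding's inequality and $Nq_i\le H$. Using $\bar w$ on the exceptional event, we obtain
\[
\E\sup_A\sum_i\sqrt{\bar p_i}\,g_iw_i\ge\rho^2N/\sqrt Z-o(N).
\]
On $B$ we have $\sum_\mu\|\lambda^\mu\|_q^2\le(1+\epsilon)N/Z$ and $\sum_\mu a_\mu\le\sqrt{PN}$. Also $X'(\bar w,\lambda)=\rho\sum_\mu T^\mu(\lambda^\mu)$ and $\E J_\mu^-\le d$. Equation \eqref{CS} now gives
\[
\E\sup_B\Big[\kappa\sum_\mu a_\mu-X'(\bar w,\lambda)\Big]\le\rho\sqrt{Pd\,(1+\epsilon)N/Z}+\kappa(1-\rho)\sqrt{PN}.
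\]
All estimates are uniform over cells. Since $Z\le1$, Lemma~\ref{gordon} with small $\epsilon$ yields $\E\inf_B\sup_A(X-\kappa\sum a_\mu)\ge3c_0N$. With high probability the min-max is at least $2c_0N$ on all cells at once.

Undoing the rounding, every finitely supported $\lambda$ with $\|a\|^2=N$ admits a $w$ with $\|w\|^2\le N$ and $X(w,\lambda)\ge\kappa\sum a_\mu+c_0N$. Thus every point in the convex hull of the union of the signed manifolds has norm at least $\kappa+c_0\sqrt{N/P}$. The point of the closed hull nearest to the origin is a weight vector with margin greater than $\kappa$. $\square$

\subsection*{S3. Proof of Proposition \ref{crit}(b)}

Normalize $\|w\|^2=N$. For a large constant $L$, write $w_i^\flat=w_i\mathbf 1\{|w_i|\le L\}$. The remainder $w-w^\flat$ has at most $N/L^2$ nonzero entries. Since $\sum_{i\in S}g_i^2\le(|S|\sum_ig_i^4)^{1/2}$ for every set $S$,
\begin{equation}
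\E\sup_w\sum_i|g_i(w_i-w_i^\flat)|\le2N/\sqrt L. \label{sparse}
\end{equation}

\emph{Nearly sparse weights.} Consider the $w$ with $\|w^\flat\|^2\le\alpha N/16$. By Eq.~\eqref{sparse}, the corresponding unit vectors have Gaussian width at most $\sqrt{\alpha N}/2$ when $L$ is large. By the usual Gordon inequality and concentration, the negative part of $(w\cdot\mathbf x^\mu/\sqrt N)_\mu$ has norm at least $\sqrt{P/2}-\sqrt{\alpha N}/2-o(\sqrt N)>0$ for all of them. Each such $w$ misclassifies some center $\mathbf x^\mu$. The center lies in the convex hull of its manifold, so $w$ is not a solution.

\emph{The other weights.} Use the hypothesis with $\ell=16L^2/\alpha$ to choose $n$ points for each object, repeating points if necessary. The arrays $\Sigma(w)$ and $\Sigma(w^\flat)$ lie in the convex hull of $0$ and $N$ vectors of norm $O(\sqrt N)$. So the remaining weights split into $N^{O(1)}$ cells on which both arrays vary by at most $\epsilon\sqrt N$ in Euclidean norm. Fix a cell $A$ and a point $\bar w\in A$, and put
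\[
Q=\|\bar w^\flat\|^2/N\in[\alpha/16,1],\qquad q_i=(\bar w_i^\flat)^2/(NQ)\le\ell/N.
\]
After absorbing the signs of the $\bar w_i$ into $r'$, we have $X'(\bar w^\flat,\lambda)=\sqrt Q\sum_\mu T^\mu(\lambda^\mu)$.

Let $\lambda_*^\mu$ be the maximizer of least Euclidean norm for $J_\mu^+$, divided by $\sqrt{\E J_\mu^+}$. These vectors are independent and uniformly sub-Gaussian. They satisfy
\[
\E\|\lambda_*^\mu\|_q^2=1,\qquad\E\big[\kappa a_{*\mu}+T^\mu(\lambda_*^\mu)\big]=\sqrt{\E J_\mu^+}\ge\sqrt d.
\]
Put $\bar p_i=\E p_i(\lambda_*)\le HP/N$ and
\[
B=\Big\{\lambda\ge0:\ \sum_\mu a_\mu^4\le CN,\ \ \max_i|p_i(\lambda)-\bar p_i|\le\epsilon\Big\}.
\]
For a suitable $C$ independent of $\epsilon$ and of the cell, the inequalities of Chebyshev and Bernstein give $\lambda_*\in B$ with probability $1-o(1)$. Equation \eqref{hyp} holds with $O(\epsilon)$, again by Eq.~\eqref{ident} and Cauchy--Schwarz.

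The process $X'(\bar w-\bar w^\flat,\cdot)$ involves only neurons outside the support of $q$. It is therefore independent of $\lambda_*$, and its value at $\lambda_*$ has mean zero. Since $\kappa\ge\sqrt Q\,\kappa$, we obtain
\[
\E\sup_B\Big[\kappa\sum_\mu a_\mu+X'(\bar w,\lambda)\Big]\ge P\sqrt{Qd}-o(N).
\]
For $w\in A$, Eq.~\eqref{ident} gives $\sum_i(w_i^\flat)^2\bar p_i\le QP+O(\epsilon N)$. Together with Eq.~\eqref{sparse}, this yields
\[
\E\inf_A\sum_i\sqrt{\bar p_i}\,g_iw_i\ge-\sqrt{N\big(QP+O(\epsilon N)\big)}-2\sqrt{HPN/L}.
\]
The processes $X$ and $-X$ have the same law, so Lemma~\ref{gordon} gives
\[
\frac1N\,\E\inf_A\sup_B\Big[\kappa\sum_\mu a_\mu-X\Big]\ge\frac\alpha4\big(\sqrt{\alpha d}-1\big)-2\sqrt{\alpha H/L}-o_\epsilon(1)-o(1),
\]
where $o_\epsilon(1)\to0$ as $\epsilon\to0$. Choose first $L$, then $n$, then $\epsilon$, so that the right side is bounded below by a positive constant. With high probability the min-max is then positive on every cell. Hence every $w$ violates a constraint. $\square$

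\subsection*{S4. The staircase integrals}

\emph{The law of $M$.} Let $M_T(b)$ be defined as in Eq.~\eqref{M}, with the final time $1$ replaced by $T$. Take $T$ exponential of rate $z/2$, independent of $W$. The lengths and increments of the faces of the concave majorant of $W$ on $[0,T]$ then form a Poisson process; see Corollary~2 of Ref.~\cite{PU}, which builds on Ref.~\cite{Groeneboom}.

The two maxima in $M_T(b)$ are sums over these faces, of $\text{length}\times(\text{slope}-b)_+$ and $\text{length}\times(-\text{slope}-b)_+$ respectively. They involve disjoint sets of faces, so they are independent. Each is the maximum up to time $T$ of a Brownian motion with drift $-b$, the second by time reversal. Each is therefore exponential with rate $\gamma+b$, where $\gamma=\sqrt{b^2+z}$. Dividing the density of their sum by $z/2$ gives
\[
2v\,e^{-bv}\Big[e^{-\gamma v}+2b\int_0^\infty e^{by}e^{-\gamma(v+y)}\,dy\Big].
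\]
Now $e^{-\gamma v}$ is the Laplace transform in $T$, at $z/2$, of $e^{-b^2T/2}\,vT^{-3/2}\varphi(v/\sqrt T)$. Inverting and setting $T=1$ gives Eq.~\eqref{density}.

\emph{The closed form.} Write $\delta(R)$ for the right side of Eq.~\eqref{cap} at $\kappa=0$. It is nondecreasing by Eq.~\eqref{brown}, and $\delta(0^+)=1/2$. If $W'$ is an independent Brownian motion, Brownian scaling gives
\[
\delta\big(\sqrt{T/S}\big)=2\int_0^\infty\E\big(W'(S)-bS+M_T(b)\big)_+\,db
\]
for fixed $S,T>0$. We average over independent exponential $S$ and $T$, of rates $1/2$ and $z/2$. Then $\Pr(T/S>R^2)=1/(1+zR^2)$. With $\eta=\sqrt{b^2+1}$, the variable $W'(S)-bS$ has density $e^{-by-\eta|y|}/(2\eta)$, so for $v\ge0$,
\[
\E\big(W'(S)-bS+v\big)_+=v-2b+\frac{(\eta+b)^2}{2\eta}\,e^{-(\eta-b)v}.
\]
Averaging over $v=M_T(b)$, we find
\begin{equation}
\frac12+\int_0^\infty\frac{d\delta(R)}{1+zR^2}=2\int_0^\infty I\,db,\qquad
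I=\frac2{\gamma+b}-2b+\frac{(\eta+b)^2(\gamma+b)^2}{2\eta(\gamma+\eta)^2}. \label{stieltjes}
\end{equation}
In terms of $\xi=\eta-b$ and $\nu=\gamma+b$,
\[
I=\frac{\xi^3}{1+\xi^2}+\frac2\nu-\frac{2\nu+\xi}{(1+\xi^2)(\nu+\xi)^2}.
\]
This is $O(b^{-3})$ at large $b$, locally uniformly in complex $z$. Both sides of Eq.~\eqref{stieltjes} are therefore analytic off the negative axis. The right side has continuous boundary values from above at $z=-h^2$, $h>0$.

At such a point $I$ is real for $b>h$, while $\gamma=i\sqrt{h^2-b^2}$ for $b<h$. The identities
\[
\frac1{\gamma+b}=\frac{\gamma-b}z,\qquad\frac{(\eta+b)(\gamma+b)}{\gamma+\eta}=\frac{z(\eta+b)-(\gamma+b)}{z-1}
\]
give, for $b<h$,
\[
\operatorname{Im}I=\sqrt{h^2-b^2}\,\Big[-\frac2{h^2}+\frac{h^2}{(1+h^2)^2}+\frac b{\eta(1+h^2)}\Big].
\]
The two integrals needed are
\[
\int_0^h\sqrt{h^2-b^2}\,db=\frac{\pi h^2}4,\qquad\int_0^h\frac b\eta\sqrt{h^2-b^2}\,db=\frac{(1+h^2)\arctan h-h}2.
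\]
By Stieltjes inversion, $d\delta$ has a continuous density. The imaginary part of the left side of Eq.~\eqref{stieltjes} is then $-\frac\pi2R\,\delta'(R)$ at $R=1/h$. Hence
\[
R\,\delta'(R)=1-\frac1{(1+R^2)^2}+\frac2\pi\Big(\arctan R+\frac R{1+R^2}\Big).
\]
Integrating from $\delta(0^+)=1/2$ gives Eq.~\eqref{closed}.

\emph{Many features.} Each maximum in $M(b)$ is stochastically dominated by the corresponding maximum over all time, an exponential variable $\mathcal E_b$ of mean $1/(2b)$. By the Markov property, their means differ by at most $\E(W(1)-b+\mathcal E_b)_+$, with $\mathcal E_b$ independent of $W(1)$. This is integrable over $b\ge1$. Thus $\int_0^{b_0}\E M(b)\,db=\ln b_0+O(1)$ for $b_0\ge1$.

Split Eq.~\eqref{capD} at $a=\sqrt D$. Below this point, the integrand differs from $DR\,\E M(Ra)$ by at most $1+a$, so the contribution is $2D\ln(R\sqrt D)+O(D)$. Above it, $V=t_0+R\sum_jM_j(Ra)$ has $L^3$ norm $O(1+D/a)=O(\sqrt D)$. Since $(V-a)_+\le|V|^3/a^2$, the contribution is $O(D)$. This proves Eq.~\eqref{largeD}.

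\subsection*{S5. Proof of Theorem \ref{cross}}

\emph{All monotone curves.} By Proposition~\ref{crit}(a) and monotone convergence, it suffices to show $\delta(K,q)\le d(R)$ for a finite chain $K$, with coordinates $-1=\sigma_{i0}\le\dots\le\sigma_{im}=1$.

Put $\Pi_{il}=(\sigma_{il}-\sigma_{i,l-1})/2\ge0$, so that $\sum_l\Pi_{il}=1$. Cut $[0,1]$ into consecutive intervals of lengths $\sum_iq_i\Pi_{il}$, with endpoints $0=\tau_0\le\dots\le\tau_m=1$. Send the step function with values $F_l$ on these intervals to the vector $(\sqrt{q_i}\sum_l\Pi_{il}F_l)_i$. By Jensen's inequality this linear map is a contraction from $L^2$ to $\mathbb R^N$. It carries $2\cdot\mathbf 1_{[0,\tau_l]}-1$ to $(\sqrt{q_i}\sigma_{il})_i$. Let $\mathcal S$ and $\mathcal K$ be the convex hulls of these two families.

Let $U$ denote a standard Gaussian matrix with $k$ rows. Contracting $\mathcal S$ cannot increase $\E\operatorname{vol}_k(U\mathcal S)$ \cite{PP}. To see this, reduce by rotation invariance to a diagonal contraction. Varying one diagonal entry moves all vertices parallel to one column of $U$, so the volume is convex in that entry \cite{RS}. Its mean is also even in that entry, and hence nondecreasing on $[0,1]$.

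The set $U\mathcal S$ is a translate of twice the convex hull of some points of a $k$-dimensional Brownian path on $[0,1]$. The hull of the whole path has mean volume $(\pi/2)^{k/2}/\Gamma(1+k/2)^2$ \cite{Eldan,KZ}. A standard Gaussian vector $g\in\mathbb R^k$, independent of $U$, has density at most $(2\pi)^{-k/2}$. Therefore
\[
\mathcal P_k:=\Pr(-g\in R\,U\mathcal K)\le\frac{R^k}{\Gamma(1+k/2)^2}.
\]

At $\kappa=0$ the load is the statistical dimension $\sum_jjv_j$ of the cone generated by $\{1\}\times R\mathcal K$, where the $v_j$ are its conic intrinsic volumes. For a closed convex cone that is not a subspace, the Gauss--Bonnet formula gives $\sum_{j\text{ odd}}v_j=1/2$. The conic Crofton formula states that a uniformly random subspace of codimension $k$ meets the cone nontrivially with probability $2(v_{k+1}+v_{k+3}+\cdots)$ \cite{ALMT,SW}. Applied to the kernel of the matrix $(g,U)$, this probability is $\mathcal P_k$. Summing over $k$ gives
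\[
\delta(K,q)=\tfrac12+\sum_{k\ge1}\mathcal P_k\le d(R).
\]
In Eq.~\eqref{dR}, the terms with $k\le2eR$ sum to at most $2eR$. By Stirling's inequality each later term is at most $(2eR/k)^k/(\pi k)\le e^{2eR-k}/(\pi k)$. These sum to at most $\pi^{-1}\sum_{j\ge0}e^{-j}/(j+1)<1/2$.

\emph{Dead-zone curves.} Let $S_l$ be the set of the $\lfloor lN/m\rfloor$ neurons with the lowest thresholds. Retain the points $K_0=\{\pm\mathbf 1_{S_l}:0\le l\le m\}$, and let $k=\lceil R/2\rceil-1$. If $k=0$, the load is at least $1/2\ge R/4$.

Otherwise $1/k>4k/R^2$, and given $\ell$ we can choose $m$ so that $1/k-2\ell/m\ge4k/R^2$. For $N\ge m$ and any profile with $\max_iq_i\le\ell/N$, there are then $k$ disjoint sets of the form $S_{l'}\setminus S_l$, each of $q$-mass at least $4k/R^2$. Half the indicator of each, with either sign, lies in $\conv K_0$. After multiplication by $R$, these are $k$ orthogonal vectors of length at least $\sqrt k$ in the metric $q$. So $R\conv K_0$ contains a $k$-dimensional $L_1$ ball of radius $\sqrt k$, and with it the Euclidean unit ball.

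The cone over the unit ball is self-dual, so its load is $(k+1)/2$, as found in Ref.~\cite{CLS16}. This is at least $R/4$, and Proposition~\ref{crit}(b) completes the proof. $\square$

\end{document}
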